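\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[letterpaper]{geometry}
\numberwithin{equation}{section}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cOS}{{\mathcal O}_{\mathcal S}}
\newcommand{\conv}{\textup{co}}
\newcommand{\dinv}{d_{\textup{inv}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\sloppy

\title{A Polynomial Obstruction to Reach Control:\\ Degree Bounds and Decidability}
\author{Claude}
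\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous feedback solving the Reach Control Problem (RCP) on an $n$-simplex yields a nonvanishing, inward pointing vector field on the polytope of possible equilibria. For $n\le 3$, results of Ornik and Broucke show that such a field, if it exists, can be taken affine. This paper asks what polynomial degree is needed in dimension $n$. Suppose the invariance conditions are solvable at the vertices of the simplex, as the RCP requires. Then a multi-affine field suffices, and for $n\ge5$ the worst-case degree lies between $\lfloor (n-1)/2\rfloor$ and $n$. Moreover, existence is decided by a test on at most $n+1$ faces, in polynomial time for rational data. Without the invariance conditions, the worst-case degree is still finite for each $n$, but no computable function of $n$ bounds it. Existence is then undecidable for three-input systems of unrestricted dimension.
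\end{abstract}

\section{Introduction}

The Reach Control Problem (RCP) originates in \cite{HvS01} and took its present form in \cite{HCvS06,RB06}. It asks for a feedback under which every trajectory starting in a simplex leaves it in finite time, and does so through a prescribed facet. Such a feedback must point inward along the other facets and must create no equilibria. This paper studies how complicated a feedback has to be in order to meet these two requirements.

Let $\cS=\conv\{v_0,\ldots,v_n\}\subseteq\RR^n$ be a simplex. Let $\cF_j$ be the facet opposite $v_j$, with outward normal $h_j$, and let $\cF_0$ be the exit facet. The system is
\begin{equation}
\label{syst}
\dot x=Ax+Bu+a .
\end{equation}
We write $\cB=\textup{Im}(B)$ and call $\dim\cB$ the number of inputs. The directions allowed at $x\in\cS$ form the cone
$$\cC(x)=\{y\in\RR^n \mid h_j\cdot y\le0 \text{ for all } j\in\{1,\ldots,n\}\text{ with }x\in\cF_j\}.$$
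Closed-loop equilibria in $\cS$ are confined to the polytope
$$\cOS=\cS\cap\cO,\qquad \cO=\{x\in\RR^n\mid Ax+a\in\cB\}.$$

There are two standard necessary conditions for solving the RCP by continuous feedback. First, the {\em invariance conditions} must be solvable: there must be inputs $u_0,\ldots,u_n$ with
\begin{equation}
\label{inv}
Av_k+Bu_k+a\in\cC(v_k),\qquad k=0,\ldots,n.
\end{equation}
This is needed even for open-loop controls \cite{BG14}. Second, the following problem must have an affirmative answer. If it does not, one speaks of a {\em topological obstruction}.

\begin{problem}
\label{proc}
Is there a continuous map $f:\cOS\to\cB\setminus\{0\}$ with $f(x)\in\cC(x)$ for all $x\in\cOS$?
\end{problem}

Ornik and Broucke \cite{OB15} posed the same problem for affine $f$ and solved it for $n=2,3$. Each of their cases ends either with an affine solution or with an argument that excludes all continuous ones. Thus degree one is enough in those dimensions. We ask what replaces it in general. The {\em degree} of a system for which Problem~\ref{proc} is solvable is the least total degree of a polynomial map whose restriction to $\cOS$ is a solution.

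\begin{problem}
\label{prod}
Let $d(n)$ be the supremum of the degrees of all $n$-dimensional systems for which Problem~\ref{proc} is solvable. Let $\dinv(n)$ be the supremum over those for which \eqref{inv} is solvable as well. Are these numbers finite, and how do they grow with $n$?
\end{problem}

Polynomial approximation does not settle finiteness, since the degree it gives depends on the system. The two answers turn out to be far apart.
\begin{enumerate}[(i)]
\item If \eqref{inv} is solvable, then Problem~\ref{proc} has a solution if and only if it has a multi-affine one, in coordinates along the edges at $v_0$. This is decided by an explicit criterion (Theorem~\ref{main}), which takes polynomial time for rational data (Corollary~\ref{poly}). For $n\ge5$ we have $\lfloor (n-1)/2\rfloor\le\dinv(n)\le n$ (Theorem~\ref{linear}).
\item The number $d(n)$ is finite for every $n$ (Theorem~\ref{finite}), but it has no computable upper bound. If \eqref{inv} is not assumed and $n$ is unrestricted, Problem~\ref{proc} is undecidable for three inputs (Theorem~\ref{undec}), and decidable for fewer (Lemma~\ref{two}).
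\end{enumerate}
These results concern the obstruction. We do not claim that the feedbacks constructed here drive every trajectory out of $\cS$, nor that the RCP is undecidable.

When $\cOS$ is a face of $\cS$, Broucke \cite{Bro10} showed that affine and continuous feedback are equivalent for the RCP. Fixed point arguments and $M$-matrices, both used below, are the tools of that paper and of \cite{BG14}. The single-input case is treated in \cite{SB14}, the topological obstruction for two inputs in \cite{OB15c}, and the affine obstruction in higher dimensions in \cite{MOB16}. The closest work on Problem~\ref{proc} is \cite{BOM17,OB17}, where the obstruction is characterized in arbitrary dimension through the extension problem for maps into spheres. By (ii), every effectively checkable characterization must rest on some hypothesis about the system. The one in (i) uses only a hypothesis that the RCP imposes anyway. Multi-affine feedback was used for reach control on rectangles in \cite{BHK02}, and for single-input systems on simplices in \cite{HB14}. We know of no earlier degree bound or polynomial-time test that covers all systems satisfying \eqref{inv}.

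Section~\ref{prel} fixes coordinates and proves two general lemmas. Section~\ref{pol} treats Problem~\ref{prod}, first with the invariance conditions and then without them.

\section{Preliminaries}
\label{prel}

We choose coordinates in which $v_0=0$ and $v_j=e_j$. For $x\in\cS$ put $x_0=1-\sum_{j=1}^nx_j$ and $\hat x=(x_0,\ldots,x_n)$, and let $I(x)$ be the support of $\hat x$. A velocity $y\in\RR^n$ is regarded as a vector of $\RR^{n+1}$ by setting $y_0=0$. This is only a convention: $y_0$ is not the derivative of $x_0$. With it,
$$y\in\cC(x)\iff y_j\ge0\text{ for all }j\notin I(x).$$
In particular, $I(p)\subseteq I(x)$ implies $\cC(p)\subseteq\cC(x)$. Inequalities between vectors are componentwise.

For $I\subseteq\{0,\ldots,n\}$, let $\RR^I$ be the space of vectors supported in $I$, and let
$$\cS_I=\conv\{v_i\mid i\in I\},\qquad \cK_I=\{b\in\cB\mid b_j\ge0\text{ for all }j\notin I\}.$$
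Thus $\cB\cap\cC(x)=\cK_{I(x)}$. The cone $\cK_I$ does not depend on whether $0\in I$. It is a linear subspace if and only if $\cK_I\subseteq\RR^I$.

For $J\subseteq\{1,\ldots,n\}$ write $x^J=\prod_{j\in J}x_j$. A map is {\em multi-affine} if its components are linear combinations of these monomials. The family
$$\cL=\{I(x)\setminus\{0\}\mid x\in\cOS\}$$
is closed under unions, because $\cOS$ is convex. Also, $\sum_{J\in\cL}x^J>0$ on $\cOS$.

The first lemma is a familiar form of Brouwer's theorem.

\begin{lemma}
\label{rad}
Let $I\ne\emptyset$ and let $G:\cS_I\to\RR^I$ be continuous, with $G_j(x)\ge0$ whenever $x_j=0$. Then $G(x)=\mu\hat x$ for some $x\in\cS_I$ and $\mu\in\RR$.
\end{lemma}
\begin{proof}
Identify $\cS_I$ with the standard simplex of $\RR^I$, and let $\pi$ be the nearest point projection onto it. The vector $H(x)=G(x)-(\sum_jG_j(x))\hat x$ lies in the tangent cone at $\hat x$. At a fixed point of $\hat x\mapsto\pi(\hat x+H(x))$ it also lies in the normal cone, so it is zero.
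\end{proof}

The second lemma turns a finite choice of vectors into a multi-affine solution. It uses monomials with widely separated weights, in the spirit of Viro's patchworking \cite{Viro}. A {\em chain} is a nonempty subfamily of $\cL$ that is totally ordered by inclusion.

\begin{lemma}[Chain Lemma]
\label{chain}
Let $\cOS\neq\emptyset$ and choose $b_J\in\cK_J$ for each $J\in\cL$. Suppose that $\sum s_Jb_J\ne0$ whenever the sum runs over a chain and all $s_J>0$. For $T\ge1$ put
$$f_T(x)=\sum_{J\in\cL}T^{2^{|J|}}x^J\,b_J .$$
Then $f_T(x)\in\cB\cap\cC(x)$ for all $x\in\cS$, and $\min_{\cOS}\|f_T\|\to\infty$ as $T\to\infty$.
\end{lemma}
\begin{proof}
If $x^J\ne0$, then $J\subseteq I(x)$ and so $b_J\in\cC(x)$. This gives the first claim.

Let $x\in\cOS$, and put $\varphi_J=T^{2^{|J|}}x^J$, $W=\sum_{J\in\cL}\varphi_J$ and $s_J=\varphi_J/W$. As $W\ge T\sum_{J\in\cL} x^J$, we have $W\to\infty$ uniformly on $\cOS$. If $J,J'\in\cL$ are incomparable, then $2^{|J|}+2^{|J'|}\le2^{|J\cup J'|}$ and $x^Jx^{J'}\le x^{J\cup J'}$. Hence $\varphi_J\varphi_{J'}\le\varphi_{J\cup J'}\le W$, that is,
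\begin{equation}
\label{incomp}
s_Js_{J'}\le1/W .
\end{equation}
Suppose $f_T(x_T)$ stays bounded along a sequence $T\to\infty$, $x_T\in\cOS$. Divide by $W$ and pass to a subsequence on which $(s_J)$ converges. The limit is a probability vector with $\sum s_Jb_J=0$. By \eqref{incomp} its support is a chain, a contradiction.
\end{proof}

\section{Polynomial Case}
\label{pol}

\subsection{The invariance conditions are solvable}

Throughout this subsection we fix a solution of \eqref{inv}. Let $M$ be the $(n+1)\times(n+1)$ matrix whose $k$th column is $Av_k+Bu_k+a$. Its row $0$ is zero, and \eqref{inv} says that its off-diagonal entries are nonnegative. We have $Ax+a+\cB=M\hat x+\cB$ and $M\hat x\in\cC(x)$ on $\cS$. In particular,
\begin{equation}
\label{drift}
M\hat p\in\cK_{I(p)}\quad\text{for all }p\in\cOS .
\end{equation}

Let $\cY(x)=(Ax+a+\cB)\cap\cC(x)$ be the set of admissible velocities at $x$. We call a nonempty set $I\subseteq\{0,\ldots,n\}$
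\begin{itemize}
\item {\em closed} if $\cY(x)\subseteq\RR^I$ for all $x\in\cS_I$;
\item {\em conservative} if some nonzero $\ell\in\RR^I$, $\ell\ge0$, is orthogonal to $\cY(x)$ for all $x\in\cS_I$;
\item {\em expanding} if there are $x\in\cS_I$ and $y\in\cY(x)$ with $y_j>0$ for all $j\in I(x)$.
\end{itemize}
In the last case $x\in\cF_0$, and $y\ge\mu\hat x$ for all small $\mu>0$. A superset of an expanding set is expanding. A {\em trap} is a set that is closed and conservative, but not expanding.

The set $\{0,\ldots,n\}$ is closed, and so is every nonempty intersection of closed sets. Hence each index $k$ lies in a smallest closed set $I_k$. We will show that there is an obstruction exactly when one of $I_0,\ldots,I_n$ is a trap.

\begin{lemma}
\label{closed}
\begin{enumerate}[(i)]
\item A nonempty set $I$ is closed if and only if $M\RR^I\subseteq\RR^I$ and $\cK_I\subseteq\RR^I$. In that case the sets $\cY(x)$, $x\in\cS_I$, span the subspace $\cN_I=M\RR^I+\cK_I$.
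\item If $p\in\cOS$ and $\cB\cap\cC(p)$ is a subspace, then $I(p)$ is closed.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $Me_k\in\cY(v_k)$, and $M\hat x+\cK_I\subseteq\cY(x)$ when $I(x)=I$. So the span in question always contains $M\RR^I$ and $\cK_I$. This proves necessity. Conversely, assume the two inclusions, and let $x\in\cS_I$, $y\in\cY(x)$. Then $y-M\hat x$ lies in $\cB$ and is nonnegative outside $I$. Hence $y\in M\hat x+\cK_I\subseteq\cN_I\subseteq\RR^I$.

(ii) Let $I=I(p)$. Then $\cK_I\subseteq\RR^I$, so \eqref{drift} gives $\sum_{k\in I}M_{jk}p_k=0$ for $j\notin I$. Here $M_{jk}\ge0$ and $p_k>0$, so each $M_{jk}$ is zero. Now apply (i).
\end{proof}

\subsubsection{There is a trap}

\begin{lemma}
\label{nec}
If there is a trap, Problem~\ref{proc} has no solution.
\end{lemma}
\begin{proof}
Suppose $f$ is a solution. We first build a continuous $F$ on $\cS$ with $F(x)\in\cY(x)\setminus\{0\}$. If $\cOS=\emptyset$, take $F(x)=M\hat x$. Otherwise, cover $\cOS$ by finitely many of the relatively open sets
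$$U_p=\{x\in\cS\mid I(x)\supseteq I(p),\ \|x-p\|<\delta\},\qquad p\in\cOS.$$
Take a partition of unity on $\cS$ subordinate to these sets and $\cS\setminus\cOS$, with $\psi_p$ belonging to $U_p$. Then $\tilde f(x)=\sum_p\psi_p(x)f(p)$ lies in $\cB\cap\cC(x)$. For small $\delta$ it is uniformly close to $f$ on $\cOS$, so it has no zero there. Put $F(x)=M\hat x+c\tilde f(x)$. For large $c$ this has no zero on $\cOS$. Outside $\cOS$ it has none because $M\hat x\notin\cB$.

Now let $I$ be closed and conservative, with vector $\ell$. For $\varepsilon>0$, Lemma~\ref{rad} gives $x^\varepsilon\in\cS_I$ and $\mu_\varepsilon\in\RR$ with
$$F(x^\varepsilon)+\varepsilon\ell=\mu_\varepsilon\hat x^\varepsilon .$$
The scalar product with $\ell$ gives $\varepsilon\|\ell\|^2=\mu_\varepsilon\,\ell\cdot\hat x^\varepsilon$, so $\mu_\varepsilon>0$. Summing coordinates shows that $\mu_\varepsilon$ is bounded as $\varepsilon\to0$. A subsequential limit gives $F(x)=\mu\hat x$ with $x\in\cS_I$ and $\mu\ge0$. Since $F(x)\ne0$, we get $\mu>0$. Thus $I$ is expanding, and it is not a trap.
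\end{proof}

\subsubsection{None of $I_0,\ldots,I_n$ is a trap}

\begin{lemma}
\label{expand}
Suppose none of $I_0,\ldots,I_n$ is a trap. If $p\in\cOS$ and $\cB\cap\cC(p)$ is a subspace, then $I(p)$ is expanding.
\end{lemma}
\begin{proof}
By Lemma~\ref{closed}, $I=I(p)$ is closed. Gordan's theorem of the alternative, applied to the subspace $\cN_I\subseteq\RR^I$, leaves two cases.

In the first, some $y\in\cN_I$ is positive on $I$. Then $y\in M\lambda+\cB$ for some $\lambda\in\RR^I$. As $M\hat p\in\cB$, we may add a large multiple of $\hat p$ to $\lambda$ and assume that $\lambda$ is positive on $I$. Rescaling $(\lambda,y)$ shows that $I$ is expanding.

In the second, some nonzero $\ell\in\RR^I$, $\ell\ge0$, is orthogonal to $\cN_I$. Choose $k$ with $\ell_k>0$. Then $I_k\subseteq I$, and the restriction of $\ell$ to $I_k$ shows that $I_k$ is conservative. Since $I_k$ is not a trap, it is expanding, and hence so is $I$.
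\end{proof}

The next lemma is the main step. A cone $\cK_J$ that is not a subspace contains a vector with a positive coordinate outside $J$, and smaller members of a chain cannot cancel that coordinate. A subspace contains no such vector. We deal with this by applying a resolvent of $M$, under which the vectors chosen in the subspaces become nonnegative. The splitting of the indices used for this purpose comes from the Perron--Frobenius theory of reducible matrices; see \cite{Sch86}.

\begin{lemma}
\label{select}
Suppose $I(p)$ is expanding for every $p\in\cOS$ such that $\cB\cap\cC(p)$ is a subspace. Then there are vectors $b_J\in\cK_J$, $J\in\cL$, of which no positive combination over a chain is zero.
\end{lemma}
\begin{proof}
For $J\in\cL$ fix $p_J\in\cOS$ with $I(p_J)\setminus\{0\}=J$. Whenever $\cK_J$ is a subspace, also fix $q_J\in\cS_{I(p_J)}$ and $y_J\in\cY(q_J)$ with
\begin{equation}
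\label{growth}
y_J\ge\mu\hat q_J .
\end{equation}
As $\cL$ is finite, one $\mu>0$ serves for all $J$.

{\em The resolvent.} The vectors $r\ge0$ in $\RR^{n+1}$ that satisfy $Mr\le\nu r$ for some $\nu\in(0,\mu)$ form a convex cone. Fix such a pair $r,\nu$ for which the support $D$ of $r$ contains the supports of all the others. The set $D$ may be empty. For $j\notin D$ we have $(Mr)_j\le0$, so $M_{jk}=0$ for all $k\in D$. Thus $M\RR^D\subseteq\RR^D$. We claim that
\begin{equation}
\label{max}
\lambda\ge0\ \text{ and }\ (M\lambda)_j\le0\text{ for all }j\notin D\quad\Longrightarrow\quad\lambda\in\RR^D .
\end{equation}
Indeed, take $\nu'\in(\nu,\mu)$. The inequality $M(\lambda+cr)\le\nu'(\lambda+cr)$ holds outside $D$ by hypothesis, and holds on $D$ for large $c$. So $\lambda+cr$ is supported in $D$.

Let $M_D$ be the restriction of $M$ to $\RR^D$. For large $\kappa$, the matrix $P=M_D+(\kappa-\mu)\mathrm{Id}$ is nonnegative and $Pr\le(\kappa-\mu+\nu)r$. Its spectral radius is therefore less than $\kappa$. Hence
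$$R=(\mu\,\mathrm{Id}-M_D)^{-1}=\sum_{i\ge0}\kappa^{-i-1}P^i$$
is nonnegative and has positive diagonal. Note that $RM_D=\mu R-\mathrm{Id}$.

{\em The vectors.} We divide the sets $J\in\cL$ into four types.
\begin{enumerate}[(1)]
\item $\hat p_J\notin\RR^D$. Put $b_J=M\hat p_J$, which lies in $\cK_J$ by \eqref{drift}.
\item $\hat p_J\in\RR^D$ and $\cK_J\not\subseteq\RR^D$. Take $b_J\in\cK_J\setminus\RR^D$. As $J\subseteq D$, its coordinates outside $D$ are nonnegative and not all zero.
\item $\hat p_J\in\RR^D$, $\cK_J\subseteq\RR^D$, and $\cK_J$ is not a subspace. Take $b\in\cK_J\setminus\RR^J$ and $c>0$ with $b+c\mu\hat p_J\ge0$. Put $b_J=b+cM\hat p_J\in\cK_J$. Then
$$Rb_J=R(b+c\mu\hat p_J)-c\hat p_J .$$
So the coordinates of $Rb_J$ in $\{1,\ldots,n\}\setminus J$ are nonnegative and not all zero.
\item $\hat p_J\in\RR^D$, $\cK_J\subseteq\RR^D$, and $\cK_J$ is a subspace. Put $b_J=y_J-M\hat q_J$. This lies in $\cK_J$, because $I(p_J)$ is closed. By \eqref{growth},
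$$Rb_J\ge R(\mu\hat q_J-M\hat q_J)=\hat q_J .$$
So $Rb_J$ is nonnegative and nonzero.
\end{enumerate}

{\em The chains.} Suppose $\sum s_Jb_J=0$ over a chain, with all $s_J>0$. Let $\lambda$ be the sum of $s_J\hat p_J$ over its members of type (1). The vectors of the other types are nonnegative outside $D$, so $M\lambda\le0$ outside $D$. By \eqref{max}, $\lambda\in\RR^D$. Hence the chain has no member of type (1). The coordinates outside $D$ now show that it has no member of type (2).

All remaining vectors lie in $\RR^D$, and $\sum s_JRb_J=0$. Suppose there is a member of type (3), and let $J$ be the largest one. Then $(Rb_J)_j>0$ for some $j\in\{1,\ldots,n\}\setminus J$. This index lies outside every other member of type (3), so all terms of the sum have nonnegative $j$th coordinate. This is impossible. Thus all members have type (4), and then the sum is nonnegative and nonzero, a contradiction.
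\end{proof}

The three lemmas combine into the following characterization.

\begin{theorem}
\label{main}
Suppose the invariance conditions \eqref{inv} are solvable. The following are equivalent.
\begin{enumerate}[(a)]
\item Problem~\ref{proc} has a solution.
\item None of $I_0,\ldots,I_n$ is a trap.
\item $I(p)$ is expanding for every $p\in\cOS$ such that $\cB\cap\cC(p)$ is a subspace.
\item There is a multi-affine feedback $u$ with $Ax+Bu(x)+a\in\cC(x)\setminus\{0\}$ for all $x\in\cS$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{nec} shows that (a) implies (b), and Lemma~\ref{expand} shows that (b) implies (c).

Assume (c). Take $f_T$ from Lemmas~\ref{select} and~\ref{chain}, or $f_T=0$ if $\cOS=\emptyset$. Then $F(x)=M\hat x+f_T(x)$ lies in $\cC(x)$ for all $x\in\cS$. It has no zero outside $\cOS$, and for large $T$ it has none on $\cOS$. The map $F(x)-Ax-a$ is multi-affine with coefficients in $\cB$, so it equals $Bu(x)$ for a multi-affine $u$. This is (d).

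Finally, (d) implies (a) by restriction to $\cOS$.
\end{proof}

\begin{corollary}
\label{poly}
For systems with rational data for which \eqref{inv} is solvable, Problem~\ref{proc} can be decided in polynomial time.
\end{corollary}
\begin{proof}
We check (b) with polynomially many linear programs of polynomial size. A first set of programs solves \eqref{inv} and gives $M$.

To compute $I_k$, start with $I=\{k\}$. Add an index $j\notin I$ if $M_{ji}>0$ for some $i\in I$, or if some $b\in\cK_I$ has $b_j\ge1$. By Lemma~\ref{closed}(i), such an index lies in every closed superset of $I$, and $I$ is closed once no index can be added.

The set $I_k$ is conservative if and only if some probability vector supported in $I_k$ is orthogonal to $\cN_{I_k}$. This is one linear program.

To test whether $I_k$ is expanding, start with $J=I_k$. Repeatedly delete an index $j\in J$ for which the system
$$\lambda\in\RR^J,\quad\lambda\ge0,\quad y\in M\lambda+\cB,\quad y\ge0,\quad y_j\ge1$$
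is infeasible. If $(x,y)$ shows that $I_k$ is expanding, no index of $I(x)$ is ever deleted. Conversely, suppose the process stops at $J\ne\emptyset$. Adding the solutions for all $j\in J$ gives a pair $(\lambda,y)$ with $y\ge0$ and $y$ positive on $J$. These properties survive adding $\varepsilon(e_i,Me_i)$ with $i\in J$ and $\varepsilon>0$ small, so we may assume $\lambda\ne0$. After rescaling, this pair shows that $I_k$ is expanding.
\end{proof}

The feedback in (d) has degree at most $n$. This has the right order of growth, although we do not determine the best constant.

\begin{theorem}
\label{linear}
For $n\ge5$, we have $\lfloor(n-1)/2\rfloor\le\dinv(n)\le n$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{main}. For the lower bound, let $k=\lfloor(n-1)/2\rfloor\geq 2$ and write $x=(z,w,s)\in\RR^k\times\RR^k\times\RR^{n-2k}$. Let $\mathbf 1$ denote a vector of ones. Consider
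$$\dot z=\Big(1-\sum_iz_i-\sum_iw_i\Big)e_1+\zeta,\qquad \dot w=z-w-t\mathbf 1,\qquad \dot s=t\mathbf 1,$$
with inputs $t\in\RR$ and $\zeta\in\RR^k$, $\sum_i\zeta_i=0$. The zero input solves \eqref{inv}, and
$$\cB=\Big\{(\zeta,-t\mathbf 1,t\mathbf 1)\ \Big|\ \sum_i\zeta_i=0\Big\},\qquad \cOS=\Big\{(z,z,0)\ \Big|\ z\ge0,\ \sum_iz_i=\tfrac12\Big\}.$$
A solution of Problem~\ref{proc} is thus a nonvanishing pair $(\zeta(z),t(z))$ with $t\ge0$ everywhere, and with $\zeta_i\ge0$ and $t=0$ wherever $z_i=0$. One solution is $\zeta_i=\frac1{2k}-z_i$, $t=z_1\cdots z_k$.

In any polynomial solution, $t$ vanishes on the $k$ facets of the simplex $\cOS$. On the affine hull of $\cOS$ it is therefore divisible by $z_1\cdots z_k$. If its degree is less than $k$, it vanishes identically there. By Lemma~\ref{rad}, $\zeta(z)=\mu z$ at some point of $\cOS$, and $\sum_i\zeta_i=0$ forces $\mu=0$. So the solution has a zero, a contradiction.
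\end{proof}

\subsection{The invariance conditions are not assumed}

We now take Problem~\ref{proc} as it is posed in \cite{OB15}, with no hypothesis on the system.

\subsubsection{$\dim\cB$ is arbitrary}

\begin{theorem}
\label{finite}
For every $n$, the number $d(n)$ is finite.
\end{theorem}
\begin{proof}
Let $\Sigma\subseteq\{-1,0,1\}^n$ be the set of sign vectors of the nonzero elements of $\cB$. Call $(\cL,\Sigma)$ the {\em pattern} of the system. There are finitely many patterns in dimension $n$. Fix one, with $\cL\neq\emptyset$, that belongs to a system with polytope $\cP$ and solution $f^0$. We show that every system with this pattern has a polynomial solution whose degree is bounded in terms of $\cP$ and $f^0$ alone.

For $\sigma\in\Sigma$ and $x\in\cP$ consider
$$\prod_{j:\,\sigma_j\ne0}\max\{\sigma_jf^0_j(x),0\}.$$
At each $x$, at least one of these products is positive. Dividing by their sum gives continuous functions $\psi_\sigma\ge0$ with $\sum_\sigma\psi_\sigma=1$. Let $J(\sigma)=\{j\mid\sigma_j<0\}$. Since $f^0(x)\in\cC(x)$, the function $\psi_\sigma$ vanishes wherever $x^{J(\sigma)}$ does. So for $\delta>0$ the quotient $\max\{\psi_\sigma-\delta,0\}/x^{J(\sigma)}$, extended by zero, is continuous on $\cP$. Take $\delta$ small and approximate the square root of this quotient by a polynomial $\rho_\sigma$. We obtain polynomials $\chi_\sigma=x^{J(\sigma)}\rho_\sigma^2$ with $\sum_\sigma|\chi_\sigma-\psi_\sigma|<1$ on $\cP$. Let $k$ bound their degrees.

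Now let $\cOS$ and $\cB$ come from any system with the same pattern. Choose $b_\sigma\in\cB$ with sign vector $\sigma$ and $\|b_\sigma\|_1=1$. If $\psi_\sigma(x)>0$, each nonzero coordinate of $b_\sigma$ has the same sign as that coordinate of $f^0(x)$. Hence no cancellation occurs in $\sum\psi_\sigma(x)b_\sigma$, and this vector has $1$-norm equal to one. Therefore $g=\sum\chi_\sigma b_\sigma$ has no zero on $\cP$. The factors $x^{J(\sigma)}$ ensure that $g(x)\in\cB\cap\cC(x)$.

For $J\in\cL$ choose $p_J\in\cP$ with $I(p_J)\setminus\{0\}=J$. Define
$$W(x)=\sum_{J\in\cL}x^J,\qquad\Phi(x)=W(x)^{-1}\sum_{J\in\cL}x^Jp_J .$$
Then $\Phi$ maps $\cOS$ into $\cP$. For $j\ge1$, $x_j=0$ implies $\Phi_j(x)=0$, so $\cC(\Phi(x))\subseteq\cC(x)$. Thus $W^k\cdot(g\circ\Phi)$ is a polynomial solution of degree at most $nk$.
\end{proof}

This proof gives no way to compute the bound. We will see that none exists.

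\subsubsection{$\dim\cB\le2$}

For one and two inputs, see also \cite{SB14,OB15c}. We include the following short argument to show that three inputs are needed for undecidability.

\begin{lemma}
\label{two}
Problem~\ref{proc} is decidable for rational systems with $\dim\cB\le2$.
\end{lemma}
\begin{proof}
If $\dim\cB\le1$, the Intermediate Value Theorem shows that any solution can be replaced by a constant one. Let $\dim\cB=2$. Call a face $E$ of $\cOS$ constrained if the cone $\cB\cap\cC(x)$ on its relative interior is not all of $\cB$. Subfaces of a constrained face are constrained. The polar angles of the nonzero vectors of such a cone form a union of disjoint compact intervals in $\RR$.

A solution has a continuous polar angle, since $\cOS$ is convex. This angle maps each constrained face $E$ into one of its intervals $\Theta_E$, and $\Theta_E\subseteq\Theta_{E'}$ whenever $E\subseteq E'$. Conversely, suppose such nested intervals are given. Assign an angle to the barycenter of each face $E$, taken in $\Theta_E$ if $E$ is constrained. Linear interpolation on the barycentric subdivision gives the angle of a solution.

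Modulo $2\pi$ there are at most two choices for each $\Theta_E$. Once these are made, the inclusions prescribe differences between the unknown integer multiples of $2\pi$. The consistency of such equations is decidable.
\end{proof}

\subsubsection{$\dim\cB=3$}

\v{C}adek et al.\ \cite{Cad14} proved that extendability of maps into $S^2$ is undecidable, by encoding quadratic Diophantine equations in $\pi_3(S^2)$. We borrow this idea. Their construction does not apply directly, since its unknowns are degrees of maps $S^2\to S^2$, and these vanish for a map defined on the convex set $\cOS$. Our unknowns will be winding numbers around the equator.

Consider a system of equations with integer coefficients,
\begin{equation}
\label{dio}
\sum_{i,j=0}^rc^k_{ij}\,\xi_i\eta_j=0,\qquad k=1,\ldots,s.
\end{equation}
It is undecidable whether \eqref{dio} has an integer solution with $\xi_0=\eta_0=1$. Indeed, solvability of quadratic systems in integers $t_1,\ldots,t_r$ is undecidable by \cite{Mat70}. As in \cite[Lemma 2.1]{Cad14}, replace $t_it_j$, $t_i$ and $1$ by $\xi_i\eta_j$, $\xi_i\eta_0$ and $\xi_0\eta_0$, and add the equations $\xi_i\eta_0-\xi_0\eta_i=0$.

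We associate a simplicial complex with \eqref{dio}. Let $X^+$ be a wedge of oriented circles $\alpha_0,\ldots,\alpha_r$, and $X^-$ a wedge of oriented circles $\beta_0,\ldots,\beta_r$. Each circle is divided into four consecutive arcs, starting at the base point. Form $Z$ by attaching to $X^+\vee X^-$ one $2$-cell for each $k$, along the product of commutators $\prod_{i,j}[\alpha_i,\beta_j]^{c^k_{ij}}$. Triangulate $Z$ so that the arcs are subcomplexes.

Collapsing $X^-$ makes every attaching word trivial, so the collapse extends to a map $\pi^+:Z\to X^+$. In first homology, $\pi^+$ fixes each $\alpha_i$ and kills each $\beta_j$. Define $\pi^-:Z\to X^-$ symmetrically. Only these homological properties will be used. By simplicial approximation, simplicial maps with these properties exist on some iterated barycentric subdivision of $Z$, so they can be found by search.

Let $\Gamma^\pm$ be their simplicial mapping cylinders \cite[Section 2.C]{Hat02}, and glue the two along $Z$. The result is a finite complex $\Gamma$, computable from \eqref{dio}, with
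$$\Gamma=\Gamma^+\cup\Gamma^-,\qquad\Gamma^+\cap\Gamma^-=Z,\qquad\Gamma^\pm\simeq X^\pm,\qquad\dim\Gamma\le3 .$$
Write $\CC^*=\CC\setminus\{0\}$. A continuous map $\Gamma^+\to\CC^*$ has winding number zero along every $\beta_j$, and its winding numbers along the $\alpha_i$ can be prescribed freely. The same holds for $\Gamma^-$ with the roles exchanged.

\begin{lemma}
\label{hopf}
Let $G=(g,h):\Gamma\to\CC^2\setminus\{0\}$ be continuous, with $g$ nowhere zero on $\Gamma^+$ and $h$ nowhere zero on $\Gamma^-$. Let $\xi_i$ be the winding number of $g$ along $\alpha_i$, and $\eta_j$ that of $h$ along $\beta_j$. Then $G$ is null-homotopic if and only if \eqref{dio} holds.
\end{lemma}
\begin{proof}
By Hopf's theorem \cite{Whi37}, a map from a finite complex of dimension at most three to $\CC^2\setminus\{0\}\simeq S^3$ is null-homotopic if and only if it induces zero on integral $H^3$.

Cover $\CC^2\setminus\{0\}$ by $U^+=\CC^*\times\CC$ and $U^-=\CC\times\CC^*$. Then $G(\Gamma^\pm)\subseteq U^\pm$. The spaces $U^\pm$ and $\Gamma^\pm$ are homotopy equivalent to graphs, so the Mayer--Vietoris maps
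$$H^2(\CC^*\times\CC^*)\to H^3(\CC^2\setminus\{0\}),\qquad H^2(Z)\to H^3(\Gamma)$$
are isomorphisms. Let $\theta$ be the standard generator of $H^1(\CC^*)$. By naturality, $G$ is null-homotopic if and only if $g^*\theta\smile h^*\theta=0$ in $H^2(Z)$.

All cellular boundary maps of $Z$ vanish, so a class in $H^2(Z)$ is determined by its values on the $s$ two-cells. The $k$th cell is the image of the fundamental class of a closed oriented surface, with one handle for each commutator in the attaching word. By the cup product formula on a surface, a handle $[\alpha_i,\beta_j]^{\pm1}$ contributes $\pm\xi_i\eta_j$, since $g$ does not wind along $\beta_j$. So, up to orientation, the value on the $k$th cell is the left side of the $k$th equation in \eqref{dio}.
\end{proof}

Regard $\Gamma$ as a subcomplex of the simplex $\Delta$ spanned by its $N$ vertices.

\begin{lemma}
\label{encode}
System \eqref{dio} has an integer solution with $\xi_0=\eta_0=1$ if and only if there is a continuous map $(\omega,\tau):\Delta\to(\CC\times\RR)\setminus\{0\}$ such that
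\begin{enumerate}[(i)]
\item $\tau\ge0$ on $\Gamma^+$ and $\tau\le0$ on $\Gamma^-$;
\item for $l=1,\ldots,4$, $\omega$ maps the $l$th arcs of $\alpha_0$ and $\beta_0$ into the $l$th closed quadrant.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the Hopf map $H(g,h)=(2gh,|g|^2-|h|^2)$. It is a circle bundle $\CC^2\setminus\{0\}\to(\CC\times\RR)\setminus\{0\}$.

Let $(\omega,\tau)$ be given. Since $\Delta$ is contractible, $(\omega,\tau)=H(g,h)$ for a continuous map $(g,h)$ on $\Delta$, and the restriction of this map to $\Gamma$ is null-homotopic. By (i), $g$ has no zero on $\Gamma^+$ and $h$ has none on $\Gamma^-$. So their winding numbers solve \eqref{dio}, by Lemma~\ref{hopf}. On $Z$ the function $\omega=2gh$ has no zero, and it winds $\xi_0$ times along $\alpha_0$ and $\eta_0$ times along $\beta_0$. By (ii), $\xi_0=\eta_0=1$.

Conversely, let $(\xi,\eta)$ be a solution with $\xi_0=\eta_0=1$. Choose maps $g:\Gamma^+\to S^1$ and $h:\Gamma^-\to S^1$ with these winding numbers. Let $\omega_0:\alpha_0\cup\beta_0\to S^1$ go around once on each circle, as prescribed in (ii). On $\alpha_0\cup\beta_0$ the maps $h$ and $\omega_0/g$ have the same winding numbers, so they are homotopic there. By homotopy extension we may assume $gh=\omega_0$ on $\alpha_0\cup\beta_0$.

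Extend $g$ and $h$ to maps from $\Gamma$ to the closed unit disc, by Tietze's theorem. The pair $(g,h)$ has no zero on $\Gamma$, and it is null-homotopic by Lemma~\ref{hopf}. It therefore extends to a map $\Delta\to\CC^2\setminus\{0\}$. The composition with $H$ satisfies (ii). It satisfies (i) because $|g|=1\ge|h|$ on $\Gamma^+$ and $|h|=1\ge|g|$ on $\Gamma^-$.
\end{proof}

It remains to realize these constraints by a control system.

\begin{theorem}
\label{undec}
No algorithm decides Problem~\ref{proc} for all rational systems \eqref{syst} with three inputs, where $n$ is arbitrary and \eqref{inv} is not assumed. Moreover, no computable function $\gamma$ satisfies $d(n)\le\gamma(n)$ for all $n$.
\end{theorem}
\begin{proof}
Identify $\CC\times\RR$ with $\RR^3$. Conditions (i) and (ii) of Lemma~\ref{encode} form a finite list
\begin{equation}
\label{list}
c_q\cdot(\omega,\tau)\ge0\ \text{ on the face }\Delta_q\text{ of }\Delta,\qquad q=1,\ldots,Q.
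\end{equation}
The $c_q$ are signed coordinate vectors, and they span $\RR^3$. Let $V_q\subseteq\{1,\ldots,N\}$ be the vertex set of $\Delta_q$. Put $n=N+Q$, write $x=(z,w)\in\RR^N\times\RR^Q$, and define
$$Bu=\big(0,(c_q\cdot u)_{q=1}^Q\big),\qquad u\in\RR^3 .$$
Then $B$ is injective. Consider the $Q+1$ affine functions
$$\sum_{i=1}^Nz_i-\frac1{Q+1},\qquad\quad w_q-\sum_{i\notin V_q}z_i\quad(q=1,\ldots,Q).$$
As $N\ge4$, we have $Q+1\le n-3$. So there are $Q+1$ coordinate vectors that are linearly independent modulo $\cB$. Let $Ax+a$ be their linear combination with the above functions as coefficients. Then $\cO$ is the common zero set of these functions.

On $\cO$, the condition $z\ge0$ implies $w\ge0$ and $\sum_{j=1}^n x_j\le1$. Hence $x\mapsto(Q+1)z$ identifies $\cOS$ with $\Delta$, and $w_q=0$ exactly on $\Delta_q$. The facets $z_i=0$ impose nothing on vectors of $\cB$. Thus $f=B(\omega,\tau)$ solves Problem~\ref{proc} if and only if $(\omega,\tau)$ is continuous, has no zero, and satisfies \eqref{list}. The first claim now follows from Lemma~\ref{encode}.

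For a given rational system and a given integer $k$, the existence of a polynomial solution of degree at most $k$ is a first-order sentence over the reals. It is therefore decidable, by Tarski's theorem \cite{Tar51}. If a computable $\gamma$ bounded $d$, taking $k=\gamma(n)$ would decide Problem~\ref{proc}, contrary to the first claim.
\end{proof}

Together with Theorems~\ref{linear} and~\ref{finite}, this answers Problem~\ref{prod}. Both numbers are finite, $\dinv(n)$ grows linearly, and $d(n)$ has no computable bound.

\begin{thebibliography}{99}

\bibitem{BHK02} C.~Belta, L.~C.~G.~J.~M.~Habets, and V.~Kumar. Control of multi-affine systems on rectangles with applications to hybrid biomolecular networks. In {\em IEEE Conference on Decision and Control}, 2002.

\bibitem{Bro10} M.~E.~Broucke. Reach control on simplices by continuous state feedback. {\em SIAM J. Control Optim.}, 48, 2010.

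\bibitem{BG14} M.~E.~Broucke and M.~Ganness. Reach control on simplices by piecewise affine feedback. {\em SIAM J. Control Optim.}, 52, 2014. arXiv:1212.6450.

\bibitem{BOM17} M.~E.~Broucke, M.~Ornik, and A.-R.~Mansouri. A topological obstruction in a control problem. {\em Systems Control Lett.}, 108, 2017.

\bibitem{Cad14} M.~\v{C}adek, M.~Kr\v{c}\'al, J.~Matou\v{s}ek, L.~Vok\v{r}\'inek, and U.~Wagner. Extendability of continuous maps is undecidable. {\em Discrete Comput. Geom.}, 51, 2014. arXiv:1302.2370.

\bibitem{HCvS06} L.~C.~G.~J.~M.~Habets, P.~J.~Collins, and J.~H.~van Schuppen. Reachability and control synthesis for piecewise-affine hybrid systems on simplices. {\em IEEE Trans. Automat. Control}, 51:938--948, 2006.

\bibitem{HvS01} L.~C.~G.~J.~M.~Habets and J.~H.~van Schuppen. Control of piecewise-linear hybrid systems on simplices and rectangles. In {\em Hybrid Systems: Computation and Control}, 2001.

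\bibitem{Hat02} A.~Hatcher. {\em Algebraic Topology}. Cambridge University Press, 2002.

\bibitem{HB14} M.~K.~Helwa and M.~E.~Broucke. Reach control of single-input systems on simplices using multi-affine feedback. In {\em Mathematical Theory of Networks and Systems}, 2014.

\bibitem{Mat70} Yu.~V.~Matiyasevich. Enumerable sets are Diophantine. {\em Soviet Math. Dokl.}, 11, 1970.

\bibitem{MOB16} M.~Moarref, M.~Ornik, and M.~E.~Broucke. An obstruction to solvability of the reach control problem using affine feedback. {\em Automatica}, 71, 2016.

\bibitem{OB15} M.~Ornik and M.~E.~Broucke. Some results on an affine obstruction to reach control. arXiv:1507.02957, 2015.

\bibitem{OB15c} M.~Ornik and M.~E.~Broucke. A topological obstruction to reach control by continuous state feedback. In {\em IEEE Conference on Decision and Control}, 2015.

\bibitem{OB17} M.~Ornik and M.~E.~Broucke. Characterization of a topological obstruction to reach control by continuous state feedback. {\em Math. Control Signals Systems}, 29, 2017.

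\bibitem{RB06} B.~Roszak and M.~E.~Broucke. Necessary and sufficient conditions for reachability on a simplex. {\em Automatica}, 42, 2006.

\bibitem{Sch86} H.~Schneider. The influence of the marked reduced graph of a nonnegative matrix on the Jordan form and on related properties: a survey. {\em Linear Algebra Appl.}, 84, 1986.

\bibitem{SB14} E.~Semsar-Kazerooni and M.~E.~Broucke. Reach controllability of single input affine systems on a simplex. {\em IEEE Trans. Automat. Control}, 59, 2014.

\bibitem{Tar51} A.~Tarski. {\em A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem{Viro} O.~Viro. Patchworking real algebraic varieties. arXiv:math/0611382.

\bibitem{Whi37} H.~Whitney. The maps of an $n$-complex into an $n$-sphere. {\em Duke Math. J.}, 3, 1937.

\end{thebibliography}

\end{document}
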